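# The size of exact dynamic-programming updates in random partially observable Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The witness algorithm of Littman, Cassandra, and Kaelbling is efficient on a POMDP whose individual actions generate few vectors. Its authors asked whether typical POMDPs have this property. We answer the question for the distribution used in their experiments, in which all transition and observation rows are uniformly random. We fix the number of actions and a discount factor below one, let the number of states $n$ grow, and let the number of observations $m$ lie between a large constant and a polynomial in $n$.

With probability arbitrarily close to one, there are two thresholds. First, the value functions have polynomially many vectors exactly when $m=O(\log n)$. For $\log n\le m\le n^{1/3}$, the logarithm of their size is $m^{2/3}$, up to powers of $\log n$, at every horizon. Second, the size is bounded independently of the horizon when $m\le c\sqrt n$, and grows exponentially with the horizon when $m\ge C\sqrt n$. We also show that one update of independent random vectors retains a constant fraction of the per-action vectors, on average over the rewards.

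## 1 Introduction

Exact algorithms for partially observable Markov decision processes (POMDPs) store value functions as finite sets of vectors [14], and the sizes of these sets determine their cost. Littman, Cassandra, and Kaelbling [8] showed that one update can be exponentially large, and that it can be hard even when its result is small. Their witness algorithm runs in time polynomial in its input and the total size of the per-action sets. They tested it on random POMDPs and left open whether this total is polynomial for typical instances. They also reported explosive growth over successive updates. Pineau, Gordon, and Thrun [12] later remarked that this growth often looks singly exponential.

We determine when each of these behaviors occurs in the random model. To our knowledge, this is the first average-case analysis of exact POMDP value iteration.

The closest earlier work concerns the forgetting of the initial information state. Sondik [15] introduced finitely transient policies, whose decision boundaries are avoided after finitely many steps. Kara and Yüksel [6] and Golowich, Moitra, and Rohatgi [5] derive approximately optimal finite-window policies from forgetting. Random POMDPs forget very quickly on both sides of our thresholds, so forgetting alone does not control the exact solution. Each step shrinks differences between information states by about $1/\sqrt n$, but multiplies the number of histories by about $m$. Our main task is to prove that, when the second effect wins, a single random model keeps producing new decision boundaries at every horizon.

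## 2 Problem Formulation

We follow the notation of [8]. There are $n$ states, an observation set $Z$ of size $m$, an action set $A$ with $|A|\ge2$, and a discount factor $0<\beta<1$. The simplex of information states is $X$, with corners $e_i$ and center $\pi$. Action $a$ has a transition matrix $T^a$, an observation matrix $O^a$, and a reward vector $r(a)$. Thus $P(z,a)=T^a\operatorname{diag}(O^a[\cdot,z])$.

In a *random POMDP*, each row of each $T^a$ and $O^a$ is uniform on its simplex, each reward is uniform on $[-1,1]$, and all are independent. Using $[0,10]$ as the range, as in [8], changes none of our counts.

The initial value function $v_0$ is given by a set $\Gamma_0$ of one of two kinds:

- An *independent start* has a fixed number, at least two, of further independent vectors distributed like the rewards.
- A *zero start* has $\Gamma_0=\{r(a):a\in A\}$, the result of updating the zero function once.

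Let $\mathcal V=\Gamma_0\cup\{r(a):a\in A\}$ be the set of *payoff vectors*.

A *letter* is a pair $\ell=(a,z)$. Put $\omega_\ell=mO^a[\cdot,z]$, and write $\circ$ for the entrywise product. After action $a$ at $x$, observation $z$ has probability $xT^a\cdot\omega_\ell/m$ and leads to

$$\tau_\ell(x)=\frac{(xT^a)\circ\omega_\ell}{xT^a\cdot\omega_\ell}.$$

A *history* $h$ is a nonempty finite sequence of letters, and $\tau_h$ is the corresponding composition.

With $t\ge1$ steps remaining, a *choice* $b$ is an action, and its payoff vector is $\rho_b=r(b)$. With no steps remaining, a choice selects a vector $\rho_b\in\Gamma_0$. Value iteration is given by $F_0^b=0$ and

$$F_t^b(x)=\beta\sum_z\Pr(z\mid x,b)\,v_{t-1}(\tau_{b,z}(x)),\qquad Q_t^b(x)=x\cdot\rho_b+F_t^b(x),\qquad v_t=\max_bQ_t^b.$$

Let $\Gamma_t$ and $\Gamma_t^a$ be the minimal sets representing $v_t$ and $Q_t^a$. Each vector is the value of a policy tree. Almost surely all observations have positive probability, so a tree that is optimal at $x$ makes an optimal choice at every node.

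As in [8], a family is *polynomially output bounded* if $|\Gamma_t|$ is polynomial in the size of the model. It is *polynomially action-output bounded* if $\sum_a|\Gamma_t^a|$ is.

**Problem Statement** *Determine how $|\Gamma_t|$ and $\sum_a|\Gamma_t^a|$ depend on $n$, $m$, and $t$ in a random POMDP.*

## 3 Average-Case Complexity

Fix $|A|$, $|\Gamma_0|$, $\beta$, an exponent $D\ge1$, and a failure probability $\varepsilon>0$. Positive constants $c,C,m_0$ may depend on these, and $c,C$ may change between occurrences. **Throughout, $m_0\le m\le n^D$.** An event holds *typically* if it has probability at least $1-\varepsilon$ for all sufficiently large $n$. The first two theorems apply to both kinds of start.

**Theorem 1** *If $m\le n^{1/3}$, then typically, for all $t\ge1$ simultaneously,*

$$\exp\big(c\min\{m,\;m^{2/3}\log^{1/3}n\}\big)\le|\Gamma_t|\le\sum_a|\Gamma_t^a|\le\exp\big(\min\{Cm,\;m^{2/3}\log^Cn\}\big).$$

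*If $m>n^{1/3}$, then typically $|\Gamma_t|\ge\exp(n^{2/9})$ for all $t\ge1$.*

Random POMDPs are therefore polynomially action-output bounded exactly when $m=O(\log n)$. In that range, the witness algorithm performs each update with polynomially many linear programs. Outside it, the output is too large for any algorithm to list in polynomial time.

**Theorem 2** *(a) If $m\le c\sqrt n$, then typically $\sum_a|\Gamma_t^a|\le\exp(Cn^2)$ for all $t\ge1$.*

*(b) If $m\ge C\sqrt n$, then typically, for all $t\ge1$,*

$$|\Gamma_t|\ge\left(\frac{c\min\{m,n\}}{\sqrt n}\right)^{t-1}\ge2^{t-1}.$$

The single-update experiments in [8] found a mean of 2.65 for the ratio $\sum_a|\Gamma_1^a|/|\Gamma_1|$. The next theorem shows that a constant fraction of the vectors survives even when the sets are superpolynomially large.

**Theorem 3** *For an independent start, the matrices and $\Gamma_0$ are typically such that*

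$$\mathbb E_r|\Gamma_1|\ge c\sum_a|\Gamma_1^a|.$$

*The expectation is over the rewards, on which the right side does not depend.*

## 4 The Structure of Random POMDPs

The four lemmas of this section are proved in the appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, and $O(\cdot)$ applied to a vector bounds its norm. The symbol $\Lambda$ stands for a fixed power of $\log n$, which may change between occurrences. We use "whp" for probability $1-o(1)$, and rescale $\varepsilon$ when intersecting boundedly many typical events.

Let $J$ be the all-ones matrix, and put $\Delta^a=T^a-J/n$. Then $xT^a=\pi+x\Delta^a$.

**Lemma 1** *Whp the following hold for all letters $\ell=(a,z)$ and $\ell'$ and all $x,x'\in X$.*

*(a) We have $\|\Delta^a\|\le C/\sqrt n$, $\|\omega_\ell\|\le C\sqrt n$, $\|\omega_\ell\|_\infty\le C\log n$, $\pi\cdot\omega_\ell=1+o(1)$, and*
$$(\omega_\ell-\mathbf 1)\cdot\omega_{\ell'}/n=1[\ell=\ell']+O(1/m)+o(1).$$

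*(b) We have $xT^a\cdot\omega_\ell=1+O(\Lambda/\sqrt n)$, and $\|\tau_\ell(x)\|<C_0/\sqrt n$ for a constant $C_0$.*

*(c) The map $\tau_\ell$ is $\lambda$-Lipschitz, where $\lambda=C\log n/\sqrt n$. If $m\ge n^{1/3}$, then also*
$$\sum_\ell\|\tau_\ell(x)-\tau_\ell(x')\|\le(Cm/\sqrt n)\|x-x'\|.$$

*(d) If $\|x\|\le C_0/\sqrt n$, then $xT^a=\pi+O(1/n)$ and $\tau_\ell(x)=\omega_\ell/n+O(\Lambda/n)$.*

When the action is fixed, we drop it from the notation. The *scores* of observation $z$ at $p\in X$ are

$$\xi_z(p)[\rho]=\sqrt n\,(p\circ\omega_z)\cdot\rho,\qquad\rho\in\mathcal V.$$

Put $\kappa_t^b=\sqrt nF_t^b(\pi)$ and $d_h=\max_i\|\tau_h(e_i)-\tau_h(\pi)\|$.

**Lemma 2** *There is a constant $K$ such that typically the following hold for all $t,b,x,a,z,h$.*

*(a) If $t\ge1$, then $|F_t^b(x)-\beta v_{t-1}(\pi)|\le\min\{K\|x\|,\Lambda/\sqrt n\}$. In particular, $|\kappa_t^b-\kappa_t^{b'}|\le2K$.*

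*(b) We have $\xi_z(xT^a)=O(\Lambda)$ and*
$$\sqrt n\,Q_t^b(\tau_{a,z}(x))=\xi_z(xT^a)[\rho_b]+\kappa_t^b+O(\Lambda/\sqrt n).$$

*(c) We have $|Q_t^b(\tau_h(x))-Q_t^b(\tau_h(\pi))|\le Cd_h\sqrt{|h|\log n}$.*

The columns of an observation matrix are dependent, but pairing them exposes independent randomness. Fix an action and pair its observations, leaving at most one over. Let $Z^\circ$ contain one member of each pair. If $z\in Z^\circ$ has partner $z'$, write

$$s_z=\omega_z+\omega_{z'},\qquad\omega_z=s_z\circ U_z.$$

A uniform point of a simplex is a normalized vector of independent exponentials. It follows that the *splits* $U_z$ are independent and uniform on $[0,1]^n$. They are also independent of the pair sums and all the remaining data, which together we call the *background*.

**Lemma 3** *Fix a subset of $Z^\circ$ and a constant $C_1$. The background is typically such that at least nine tenths of the subset are* regular *in this sense: whenever $\|p-\pi\|\le C_1/n$, the conditional density of $\xi_z(p)$ is at least $c$ on the ball of radius $C_1$ about the origin. Here $c$ depends on $C_1$ but not on the subset.*

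The last lemma is an isolation argument in the manner of Beier and Vöcking [2]. Loff and Skomra [10] use random payoffs for a related purpose.

**Lemma 4** *Fix matrices satisfying Lemma 1. There is an event $\mathcal E$ for the payoff vectors, of probability $1-o(1)$, such that for all $h$, $t$, $b\ne b'$, and $\delta>0$,*

$$\Pr\big(\mathcal E\text{ and }|Q_t^b(\tau_h(\pi))-Q_t^{b'}(\tau_h(\pi))|\le\delta\big)\le C\delta\sqrt n.$$

## 5 The Size of an Update

### 5.1 Upper bounds

Call a history $h$ *settled* if, for each $t\ge0$, one choice is the unique maximizer of $Q_t^b$ throughout $\tau_h(X)$. For each $x$, the value $Q_t^a(x)$ is attained by a tree that begins with $a$ and chooses optimally afterward. Such trees can differ only through their choices at unsettled histories.

**Lemma 5** *If $m\le n^{1/3}$, typically at most $m^{2/3}$ histories of length at least two are unsettled. If $n^{1/3}\le m\le c\sqrt n$, typically at most $n^2$ histories are unsettled.*

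**Proof:** Let $|h|=j$ and $\delta_h=Cd_h\sqrt{j\log n}+n^{-j}$. By discounting, there is $t_j=O(j\log n)$ such that $|Q_t^b-Q_{t_j}^b|\le n^{-j}$ for $t\ge t_j$. Under Lemma 2(c), $h$ is settled if the values of distinct choices at $\tau_h(\pi)$ differ by more than $4\delta_h$ for every $t\le t_j$.

Count unsettled histories only when $\mathcal E$ and Lemma 2 hold. By Lemma 4, their expected number at length $j$ is at most

$$\Lambda j^2\sqrt n\sum_{|h|=j}(d_h+n^{-j}).$$

If $m\le n^{1/3}$, use $d_h\le\lambda^j$. The total over $j\ge2$ is at most $\Lambda m^2/\sqrt n=o(m^{2/3})$.

In the other range, iterate the second bound of Lemma 1(c) and sum over the corners. This gives $\sum_{|h|=j}d_h\le n(Cm/\sqrt n)^j$. For small $c$, the total over $j\ge1$ is at most $\Lambda n^{3/2}$. Markov's inequality finishes both cases. □

Lemma 5 proves Theorem 2(a) and the bound $\exp(Cm)$ in Theorem 1. For the other upper bound, we count the possible tables of choices after the first observation, using Maurey's sampling argument [13].

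**Proof of the remaining upper bound in Theorem 1:** Fix the first action, and put $k=\lceil m^{2/3}\rceil$. Given $x$, sample $k$ corners according to $x$. By Hoeffding's inequality, some outcome has an average $\hat x$ with

$$\xi_z(\hat xT)=\xi_z(xT)+O(\Lambda/\sqrt k)\quad\text{for all }z.$$

Round each $\kappa_{t-1}^b-\kappa_{t-1}^1$ to a multiple $\hat\kappa^b$ of $1/n$. There are at most $n^{k+O(1)}$ possible pairs $(\hat x,\hat\kappa)$.

Call $z$ *ambiguous* for such a pair if two of the numbers $\xi_z(\hat xT)[\rho_b]+\hat\kappa^b$ differ by at most $\delta=\Lambda/\sqrt k$. If this $\Lambda$ is large enough, Lemma 2(b) shows that the pair determines the optimal choice after every unambiguous observation.

Fix the pair and the background. For $u=\rho_b-\rho_{b'}$, the difference in question is an affine function of $U_z$. Its coefficient vector satisfies

$$\|\sqrt n\,(\hat xT)\circ s_z\circ u\|\ge\|(\hat xT)\circ s_z\circ u\|_1\ge\tfrac12\min_iT_i\cdot(s_z\circ u\circ u),$$

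where $T_i$ is row $i$. Each term in the minimum has mean $4/3$ and variance $O(1/n)$. By fact (F1) of the appendix, whp all these terms exceed one.

By (F2), the observations in $Z^\circ$ are therefore ambiguous independently, each with probability at most $C\delta$. The same holds for their partners. Chernoff's inequality and a union bound show that whp every pair has at most $C(m\delta+k\log n)\le\Lambda m^{2/3}$ ambiguous observations. Hence there are at most $\exp(\Lambda m^{2/3})$ tables. Lemma 5 accounts for all later choices. □

### 5.2 The lower bound

We find many observations whose decisions are nearly tied, and then reverse any subset of those decisions by moving the initial information state.

**Proof of the lower bounds in Theorem 1:** Fix action 1. For small constants $c_1,c_2\le1$, put

$$m'=\min\{m,n^{1/3}\},\qquad\delta=c_1\min\{1,(\log n/m')^{1/3}\},\qquad d=\lfloor c_2\delta m'\rfloor.$$

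Then $\delta\sqrt d\le c_1^{3/2}\sqrt{\log n}$. It suffices to prove $|\Gamma_t|\ge2^d$.

*Nearly tied observations.* Let $q_b(z)=\xi_z(\pi)[\rho_b]+\kappa_{t-1}^b$. We claim that typically, for every $t$, there is a set $Z'$ of $d$ observations with

$$|q_1(z)-q_2(z)|\le\delta,\qquad q_1(z)\ge q_b(z)+3\quad(b\ge3).\tag{1}$$

Round the differences of the $\kappa_{t-1}^b$ to a grid of mesh $\delta/4$. By Lemma 2(a), there are at most $(C/\delta)^{|\mathcal V|}$ relevant grid points.

Fix one, and strengthen (1) by replacing $\delta$ and $3$ with $\delta/2$ and $4$. By Lemma 3, at least $m/3$ observations satisfy the strengthened conditions independently, each with probability at least $c\delta$. Fewer than $d$ succeed with probability at most $e^{-c\delta m}$. Since $\delta\ge c_1m^{-1/3}$, a union bound over the grid proves the claim when $m_0$ is large.

*Freedom in the scores.* Condition on the observation matrices and payoff vectors. Whp the set

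$$I=\{i:r(1)[i]\ge\tfrac12\text{ and }r(a)[i]\le0\text{ for all }a\ne1\}$$

has at least $cn$ elements. For any $d$-element set $Z'$, let

$$\zeta_i=\big(\xi_z(T_i)[\rho]-\xi_z(\pi)[\rho]\big)_{z\in Z',\,\rho\in\mathcal V}.$$

We show that whp, for every $Z'$, the convex hull of $\{\zeta_i:i\in I\}$ contains the ball of radius $c\sqrt{\log n}$ about zero. The argument is a standard one for random polytopes [9].

Center each vector $\omega_z\circ\rho$ by subtracting its average coordinate. By (F1), whp their inner products, divided by $n$, are

$$\frac{m}{3(m+1)}\,1[\rho=\rho']\,(1+1[z=z'])+O(\Lambda/\sqrt n).$$

Let $\theta$ be a unit vector of coefficients, and let $w$ be the corresponding combination of the centered vectors. As $d\le n^{1/3}$, we have $\|w\|^2\ge n/5$ and $\|w\|_\infty\le\Lambda n^{1/6}$.

Write $T_i=L_i/\|L_i\|_1$, where $L_i$ has independent mean-one exponential entries. Then $\theta\cdot\zeta_i=\sqrt n\,L_i\cdot w/\|L_i\|_1$. The Berry–Esseen theorem applies to $L_i\cdot w/\|w\|$ with error $\Lambda n^{-1/3}$, so

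$$\Pr\big(L_i\cdot w\ge\tfrac14\|w\|\sqrt{\log n}\big)\ge n^{-1/20}.$$

This event fails for all $i\in I$ with probability at most $\exp(-cn^{19/20})$. There are only $\exp(O(d\log n))$ choices of $Z'$ and of $\theta$ in an $n^{-2}$-net of the sphere. Whp all $\|L_i\|_1\le2n$ and all $\|\zeta_i\|\le n$. Thus $\max_{i\in I}\theta\cdot\zeta_i\ge c\sqrt{\log n}$ for every unit $\theta$, which proves the inclusion.

*Distinct vectors.* Choose $c_1$ so that the radius of the ball is at least $2\delta\sqrt d$, and take $Z'$ satisfying (1). For any assignment of signs to $Z'$, some $x$ supported on $I$ shifts each score for $\rho_1$ by the prescribed $\pm2\delta$ and leaves the other scores of $Z'$ unchanged.

Action 1 is uniquely optimal at $x$ by Lemma 2(a). Since $\delta\gg\Lambda/\sqrt n$, Lemma 2(b) shows that the unique optimal choice after $z\in Z'$ is 1 or 2 according to its sign. No tree is optimal for two assignments, so $|\Gamma_t|\ge2^d$. □

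### 5.3 The fraction of vectors retained

**Proof of Theorem 3:** Changing $r(a)$ only translates $\Gamma_1^a$. For each of its vectors, we can thus fix a point $x$, independent of the rewards, at which it is the unique maximizer within $\Gamma_1^a$. It suffices to show that $a$ is uniquely optimal at $x$ with probability at least $c$.

Write $x=x'+x''$, where $x'$ retains the $k$ largest coordinates and $k$ is a constant chosen below. Put $w=\|x'\|_1$. The case $t=1$ of Lemma 2(a) does not involve the rewards. Together with convexity, it gives

$$F_1^b(x)\le\beta v_0(\pi)+o(w)+K\|x''\|.$$

Let $\gamma\in\Gamma_0$ be maximal at $\pi$. Always selecting $\gamma$ gives $F_1^a(x)\ge\beta v_0(\pi)+\beta x\Delta^a\gamma$. We have $\|\Delta^a\gamma\|\le C$, and whp $\|\Delta^a\gamma\|_\infty=o(1)$ by Hoeffding's inequality. Hence, for a constant $K'$ independent of $k$,

$$F_1^b(x)-F_1^a(x)\le w/4+K'\|x''\|.$$

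With probability at least $4^{-k}2^{-|A|}$, we have $x'\cdot r(a)>w/2$ and $x\cdot r(b)\le0$ for all $b\ne a$. This event is independent of $x''\cdot r(a)$.

If $K'\|x''\|\le w/4$, it is now enough that $x''\cdot r(a)\ge0$. Otherwise $\|x''\|_\infty\le w/k\le4K'\|x''\|/k$. For large $k$, the Berry–Esseen theorem then gives $x''\cdot r(a)\ge K'\|x''\|$ with probability at least $c$. □

## 6 Explosive Growth

This section proves Theorem 2(b). The same matrices are used at every step, so we cannot draw fresh randomness as the horizon grows. We instead construct an infinite tree of histories whose information states stay separated at every scale. We then show that one random decision boundary meets exponentially many of its nodes.

### 6.1 Observations that preserve the optimal action

Fix action 1. Let $q=\lfloor c_3n\rfloor$, where $c_3$ is a small constant chosen below, and let $M=\min\{\lfloor m/8\rfloor,\lfloor q/4\rfloor\}$. We may assume $M\ge\sqrt n$. Partition $Z^\circ$ into two *pools* $Z_1,Z_2$ of size $M$ and a remainder $Z_3$. The tree will depend only on the background and the splits of the pools. The splits of $Z_3$ are reserved for Section 6.3.

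Define the relatively open convex set

$$R=\{x\in X:x>0,\ \|x\|<C_0/\sqrt n,\ x\cdot(r(1)-r(a))>2KC_0/\sqrt n\text{ for all }a\ne1\}.$$

Call a pool observation *safe* if $\xi_z(\pi)[r(1)]-\xi_z(\pi)[r(a)]\ge K_1$ for all $a\ne1$. When $\|x\|\le C_0/\sqrt n$, Lemma 1 gives $\xi_z(xT)=\xi_z(\pi)+O(1)$. For a large constant $K_1$, a safe observation therefore maps every such $x$ into $R$. By Lemma 3 and Chernoff's inequality, each pool typically has at least $\phi M$ safe observations. The constant $\phi>0$ does not depend on $c_3$.

An infinite sequence $\sigma=z_1z_2\cdots$ of safe observations, listed most recent first, determines

$$y(\sigma)=\lim_{j\to\infty}\tau_{z_1}(\tau_{z_2}(\cdots\tau_{z_j}(\pi)))\in R,\qquad p(\sigma)=y(\sigma)T.$$

By contraction, the limit exists and is continuous in $\sigma$.

### 6.2 A separated tree

Let $\rho_1,\rho_2$ be the first two vectors of $\Gamma_0$. For $z_0\in Z_3$, put $\theta=s_{z_0}\circ(\rho_1-\rho_2)$ and $\Theta=\operatorname{diag}(\theta)$.

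**Lemma 6** *Typically, for every $z_0\in Z_3$, there is an infinite tree of sequences of safe observations, with $N=\lfloor\phi M/2\rfloor$ children at each node, that has the following property. If the longest common prefix of two branches $\sigma,\sigma'$ has length $j$, then*

$$\|p(\sigma)\Theta\|\ge\frac c{\sqrt n},\qquad\operatorname{dist}\big(p(\sigma')\Theta,\ \mathbb R\,p(\sigma)\Theta\big)\ge\frac cn\left(\frac c{\sqrt n}\right)^j.$$

**Proof:** We show that a long product can contract too strongly only along a small subspace, and that most pairs of consecutive observations avoid any given small subspace.

*Singular values.* Put $\Omega_z=\operatorname{diag}(\omega_z)$. Call an $n\times n$ matrix *tame* if its squared Frobenius norm is at most $Cn$ and its determinant has absolute value at least $c^n$. Appendix A.6 shows that whp $\sqrt nT$ and all the $\Omega_z$ and $\Theta$ are tame.

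By the arithmetic–geometric mean inequality, the $n-q$ largest singular values of a tame matrix have product at most $C^n$. This product is the norm of an exterior power, so it is submultiplicative. For a product of $l$ tame matrices, the $q$ smallest singular values therefore have product at least $c^{nl}$. Each of the other singular values is then at least $c^{nl/q}$.

For $v=z_1\cdots z_i$, define

$$B_v=T\Omega_{z_i}T\cdots\Omega_{z_1}T\Theta,\qquad B_\emptyset=T\Theta.$$

Let $W_v'$ be spanned by the left singular vectors for its $q$ smallest singular values. Since $n/q$ is bounded, every row vector $u$ satisfies

$$\|uB_v\|\ge(c/\sqrt n)^{i+1}\operatorname{dist}(u,W_v').\tag{2}$$

*Two consecutive observations.* Obtain $T$ by normalizing the rows of a matrix $L$ of independent mean-one exponentials. Likewise write $\omega_z=\nu\circ\eta_z$, where the $\eta_z$ have independent mean-one exponential entries. Whp $\|\nu-\mathbf 1\|_\infty\le\Lambda n^{-1/4}$. For $z,z'$ in opposite pools, define

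$$f_z=(\eta_z-\mathbf 1)(L-J)/n,\qquad g_{z,z'}=f_z\circ(\eta_{z'}-\mathbf 1).$$

We have

$$\Delta=\operatorname{diag}(\|L_i\|_1)^{-1}(L-J)(I-J/n).\tag{3}$$

By (F1) and (F4), whp $\|L_i\|_1=n+O(\Lambda\sqrt n)$, $\|L-J\|\le3\sqrt n$, and $f_z\cdot\mathbf 1=O(\Lambda)$. Hence $(\eta_z-\mathbf 1)\Delta=f_z+O(\Lambda/\sqrt n)$. Put $\bar p=\pi+\nu\Delta/n=\pi+O(1/n)$. For any sequence beginning with $z$, Lemma 1(d) gives

$$p(z\cdots)=\bar p+f_z/n+O(\Lambda n^{-5/4}),\tag{4}$$

$$p(z\cdots)\Omega_{z'}=\bar p\,\Omega_{z'}+f_z/n+g_{z,z'}/n+o(1/n).\tag{5}$$

Enlarge $W_v'$ to $W_v$ by adding $f_z$ and $\bar p\,\Omega_z$ for every pool observation $z$. Then $\dim W_v\le q+4M\le2q$, and (2) remains true for $W_v$.

*Avoiding a subspace.* For $\iota=(z,z')$ and $\bar\iota=(\bar z,\bar z')$ in $Z_1\times Z_2$,

$$\mathbb E\,(g_\iota\cdot g_{\bar\iota}-1[\iota=\bar\iota])^2\le C/n.\tag{6}$$

To see this, condition on $\eta_z,\eta_{\bar z}$. The inner product is then a sum of $n$ independent terms, whose second moments have expectation $O(n^{-2})$. Its conditional mean is $1[z'=\bar z']\,(\eta_z-\mathbf 1)\cdot(\eta_{\bar z}-\mathbf 1)/n$, which differs from $1[\iota=\bar\iota]$ by $O(1/n)$ in mean square.

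By (F1), whp all these inner products equal $1[\iota=\bar\iota]+o(1)$. By Markov's inequality and $M^2\ge n$, their Gram matrix $G$ typically satisfies $\|G\|_F\le CM^2/\sqrt n$. If $\Pi$ is any orthogonal projection of rank at most $2q$, Cauchy–Schwarz gives

$$\sum_\iota\|g_\iota\Pi\|^2\le\|\Pi\|_F\|G\|_F\le C\sqrt{c_3}\,M^2.$$

The same holds with the pools exchanged. Call $(z,z')$ *blocked at $v$* if the projection of $g_{z,z'}$ on $W_v$ has norm above $1/10$. Choose $c_3$ so that, at every $v$, at most $(\phi M)^2/16$ pairs of either orientation are blocked. Call $z'$ *spoiled at $v$* if $(z,z')$ is blocked at $v$ for more than $\phi M/4$ values of $z$. At most $\phi M/4$ observations in each pool are spoiled.

*The tree.* Successive levels use alternate pools. Give each node $w$ exactly $N$ children $wz$, chosen so that

- $z$ is safe and is not spoiled at $w$;
- if $w=vz'$ is not the root, $(z,z')$ is not blocked at $v$.

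In the second condition, $z'$ is not spoiled at $v$, by induction. Each condition thus excludes at most $\phi M/4$ safe observations, and the construction continues forever.

Suppose two branches separate after $w=vz'$, of length $j\ge1$. Let $p,p'$ be the values of $p(\cdot)$ on their tails after $w$. By (5), near-orthonormality, and the second condition, all real $\alpha,\alpha'$ satisfy

$$\operatorname{dist}\big((\alpha p+\alpha'p')\Omega_{z'},W_v\big)\ge\Big(\frac1{\sqrt2}-\frac1{10}-o(1)\Big)\frac{|\alpha|+|\alpha'|}n\ge\frac{|\alpha'|}{2n}.$$

The vectors $p(\sigma)\Theta$ and $p(\sigma')\Theta$ are multiples of $p\Omega_{z'}B_v$ and $p'\Omega_{z'}B_v$. By Lemma 1(b), the multipliers are at least $2^{-j}$. Inequality (2) now gives the required distance.

It remains to treat $j=0$ and the norm bound. Whp $\|\theta\|^2=\Theta(n)$ and $\|\theta\|_\infty\le\Lambda$. Let $z\ne\bar z$ be pool observations, and apply (F1) to the entries of $L$. Whp the Gram matrix of $\theta/\sqrt n$, $f_z\Theta$, and $f_{\bar z}\Theta$ is $(\|\theta\|^2/n)I+o(1)$, since its entries have these means up to $o(1)$ and variances at most $\Lambda/n$. Also $\sqrt n\,\bar p\Theta=\theta/\sqrt n+o(1)$. Both remaining claims follow from (4). □

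### 6.3 Boundaries that meet the tree

The next argument adapts the energy method for projections and slices of fractal sets, due to Marstrand [11] and Kaufman [7].

Fix a regular $z_0\in Z_3$ and its tree. Call a branch $\sigma$ *$\delta$-tied* if its scores $\xi=\xi_{z_0}(p(\sigma))$ satisfy

$$|\xi[\rho_1]-\xi[\rho_2]|\le\delta,\qquad\xi[\rho_1]\ge\xi[\rho]+1\quad\text{for }\rho\in\Gamma_0\setminus\{\rho_1,\rho_2\}.$$

**Lemma 7** *If $m\ge C\sqrt n$, there is a number $B\ge\max\{2,\,c\min\{m,n\}/\sqrt n\}$ with the following property. Typically, for every $i\ge0$, the trees together have at least $B^i$ nodes of depth $i$ on $0$-tied branches.*

**Proof:** Condition on everything except the splits of $Z_3$, and let $0<\delta\le1$. By Lemma 3, each branch is $\delta$-tied with probability at least $c\delta$. Moreover,

$$\xi[\rho_1]-\xi[\rho_2]=\sqrt n\,p(\sigma)\Theta\cdot U_{z_0}.$$

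By Lemma 6 and (F2), two branches that separate at depth $j$ are both $\delta$-tied with probability at most $C\delta^2\sqrt n\,(C_2\sqrt n)^j$, for a constant $C_2$. Put $B=N/(2C_2\sqrt n)$. This has the stated size when $m/\sqrt n$ is large enough.

Choose branches by descending uniformly through the tree. Let $\mu_\delta(w)$ be the measure of the $\delta$-tied branches through $w$, divided by $\delta$. Then $\mathbb E\mu_\delta(\emptyset)\ge c$. Two independent branches separate at depth $j$ with probability at most $N^{-j}$, so

$$\mathbb E\sum_{|w|=i}\mu_\delta(w)^2\le C\sqrt n\sum_{j\ge i}(2B)^{-j}.$$

Consequently $\Psi_\delta=\sum_iB^i\sum_{|w|=i}\mu_\delta(w)^2$ has expectation at most $C\sqrt n$.

Let $N_i(\delta)$ count the depth-$i$ nodes on $\delta$-tied branches, and put $Y_\delta=\inf_iN_i(\delta)/B^i\in[0,1]$. For every $i$, Cauchy–Schwarz gives

$$\mu_\delta(\emptyset)^2\le N_i(\delta)\sum_{|w|=i}\mu_\delta(w)^2\le\frac{N_i(\delta)}{B^i}\,\Psi_\delta.$$

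Thus $\mu_\delta(\emptyset)\le\sqrt{Y_\delta\Psi_\delta}$. A second application of Cauchy–Schwarz gives $\mathbb EY_\delta\ge c/\sqrt n$.

The branches through a node form a compact set. Hence $N_i(\delta)$ decreases to $N_i(0)$ as $\delta\downarrow0$, and $Y_\delta$ decreases to $Y_0$. It follows that $\mathbb EY_0\ge c/\sqrt n$.

The variables $Y_0$ for different regular $z_0$ are independent. Their sum has mean at least $cm/\sqrt n$ and variance at most its mean. By Chebyshev's inequality, the sum is at least one with probability at least $1-\varepsilon$ once $m\ge C\sqrt n$. This gives the bound at all depths simultaneously. □

**Proof of Theorem 2(b):** Assume the conclusions of Lemmas 1, 2, and 7. The case $t=1$ is trivial, so let $t=i+1\ge2$. Each node $z_1\cdots z_i$ counted in Lemma 7 gives a history $h$ that uses action 1 and observes $z_i,\dots,z_1,z_0$ in that order. Let $P_h$ be the product of its matrices $P(z,1)$, and let $u=\rho_1-\rho_2$.

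The hyperplane $xP_hu=0$ meets $R$, at the value of $y(\cdot)$ on the tail of a tied branch. By Lemma 2(a), action 1 is uniquely optimal throughout $R$ at every horizon. Safe observations preserve $R$, so every tree that is optimal at a point of $R$ contains the history $h$.

As $x$ ranges over $R$, Lemma 1 shows that the scores at the end of $h$ vary by $O(\lambda)=o(1)$. The optimal terminal vector is therefore $\rho_1$ or $\rho_2$, according to the sign of $xP_hu$.

Almost surely these hyperplanes are proper and distinct. Indeed, all the matrices are almost surely invertible. Suppose $P_h$ and $P_{h'}$ were proportional for distinct histories of equal length. Cancel their common final part, leaving different last observations $z,z'$. Proportionality is a polynomial condition on $T$. It fails at $T=J/n$, where the two products have rows proportional to $\omega_z$ and $\omega_{z'}$, so it fails almost surely. Thus $P_h^{-1}P_{h'}$ is not scalar. The independent vector $u$ has a density, so it is almost surely not an eigenvector.

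We have at least $B^{t-1}$ distinct hyperplanes meeting the relatively open convex set $R$. They cut it into more than $B^{t-1}$ cells, and no policy tree is optimal in two different cells. □

## 7 Conclusions

For random POMDPs, the restriction that makes the witness algorithm efficient is as weak as one could ask: the per-action sets are polynomial in exactly the range where the output is. That range ends at logarithmically many observations. Growth with the horizon is a separate phenomenon, and begins at order $\sqrt n$ observations.

Our results concern the dense random model and are asymptotic. They do not describe sparse or structured models, and they locate the second threshold only up to a constant factor. Theorem 2(b) concerns the finite-horizon iterates. We have not proved that their infinite-horizon limit has infinitely many pieces.

## A Appendix

### A.1 Standard facts

Besides the classical inequalities named in the text, we use four published results.

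- **(F1)** [3] Let $f$ be a polynomial of degree at most a constant $d$ in a log-concave random vector, and let $s^2=\mathbb Ef^2>0$. Then $\Pr(|f|\ge(Cu)^ds)\le e^{-u}$ for $u\ge1$, and $\Pr(|f|\le\delta^ds)\le C\delta$. Our data, and the exponentials used to generate them, are log-concave. In particular, polynomially many polynomials of bounded degree are whp all within $\Lambda$ standard deviations of their means.
- **(F2)** [1] If $U$ is uniform on $[0,1]^n$, then $U\cdot w$ has density at most $C/\|w\|$. The pair $(U\cdot w,U\cdot w')$ has density at most $C/(\|w\|\operatorname{dist}(w',\mathbb Rw))$.
- **(F3)** [4] In fixed dimension, if distributions with log-concave densities converge weakly to a nondegenerate Gaussian, then their densities converge uniformly.
- **(F4)** [16] An $n\times n$ matrix of independent copies of a fixed variable with mean zero, variance one, and finite fourth moment has norm $(2+o(1))\sqrt n$ whp.

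### A.2 Proof of Lemma 1

The bound on $\Delta^a$ follows from (3) and (F4). The coordinates of $\omega_\ell$ are independent, have mean one, and exceed $s$ with probability at most $e^{-s/2}$. The covariance of $\omega_\ell[j]$ and $\omega_{\ell'}[j]$ is $(m-1)/(m+1)$ for equal letters, $-1/(m+1)$ for distinct letters of one action, and zero otherwise. With (F1), this proves (a).

The polynomial $T_i\cdot\omega_\ell$ has mean one, and $n\|T_i\circ\omega_\ell\|^2$ has mean at most four. Both have variance $O(1/n)$. Fact (F1) proves (b) at the corners, and convexity extends it to $X$.

For (c), put $w=(x-x')\Delta^a$. Then

$$\tau_\ell(x)-\tau_\ell(x')=\frac{w\circ\omega_\ell-(w\cdot\omega_\ell)\tau_\ell(x')}{xT^a\cdot\omega_\ell},$$

which has norm at most $C(\|w\circ\omega_\ell\|+\|w\|)$. This gives the Lipschitz bound. If $m\ge n^{1/3}$, then whp $\sum_z\omega_{a,z}[j]^2\le Cm$ for all $a,j$, by (F1). Cauchy–Schwarz gives $\sum_z\|w\circ\omega_{a,z}\|\le Cm\|w\|$, and the second bound follows.

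Part (d) follows by substituting $xT^a=\pi+x\Delta^a$ in the definition of $\tau_\ell$. □

### A.3 Proof of Lemma 2

Fix matrices satisfying Lemma 1. For $t\ge1$, the function $F_t^b$ is a maximum of functions $xT^b\cdot\alpha$ with $\|\alpha\|_\infty\le1/(1-\beta)$. Therefore

$$|F_t^b(x)-F_t^b(x')|\le C\|x-x'\|.\tag{7}$$

For fixed $w$, Hoeffding's inequality gives

$$\Pr(|w\cdot\rho|>s\|w\|)\le2e^{-s^2/2}.\tag{8}$$

Each $\tau_h$ maps the convex hull of a set onto the convex hull of its image. Apply (8) to all vectors $\tau_h(e_i)-\tau_h(\pi)$, with $s=C\sqrt{|h|\log n}$. The failure probabilities sum to $o(1)$. Together with (7), this proves (c).

Let $Y$ be the convex hull of $\pi$ and all the $\tau_\ell(e_i)$. It has polynomially many generators, each of norm $O(1/\sqrt n)$. By (7) and (8), whp

$$y\cdot\rho=O(\Lambda/\sqrt n),\qquad v_t(y)=v_t(\pi)+O(\Lambda/\sqrt n)\tag{9}$$

for all $y\in Y$, $\rho$, and $t$. This proves the second bound in (a) and the bound on the scores.

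By (7), we also have

$$|F_t^b(\pi)-\beta v_{t-1}(\pi)|\le\frac C{\sqrt n}+\sum_z\Pr(z\mid\pi,b)\sum_{\rho\in\mathcal V}|(\tau_{b,z}(\pi)-\pi)\cdot\rho|.$$

The right side is independent of $t$ and has expectation $O(1/\sqrt n)$. Markov's inequality and (7) prove the first bound in (a), because $1/\sqrt n$ and $\|x-\pi\|$ are both at most $\|x\|$.

Finally, $\tau_{b,z}$ sends each generator of $Y$ to within $\Lambda/n$ of $\tau_{b,z}(\pi)$. By (7) and (8), whp

$$v_{t-1}(\tau_{b,z}(y))=v_{t-1}(\tau_{b,z}(\pi))+O(\Lambda/n)\qquad(y\in Y).$$

The observation distributions at $y$ and $\pi$ differ by $O(\Lambda/\sqrt n)$ in total variation, by Lemma 1(b). The values being averaged lie in an interval of length $O(\Lambda/\sqrt n)$, by (9). Hence $F_t^b(y)=F_t^b(\pi)+O(\Lambda/n)$. Removing the denominator of $\tau_{a,z}$ by Lemma 1(b) proves (b). □

### A.4 Proof of Lemma 3

Each variable $s_z\cdot\rho/\sqrt n$ has bounded second moment. By Markov's inequality, typically nine tenths of the given observations satisfy $|s_z\cdot\rho|\le C\sqrt n$ for all $\rho\in\mathcal V$. We show that these are regular.

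Whp, for all $z$, we have $\|s_z\|_\infty\le\Lambda$, $\|s_z\|\le C\sqrt n$, and

$$(s_z\circ\rho)\cdot(s_z\circ\rho')/n=\tfrac13\,\mathbb E(s_z[1]^2)\,1[\rho=\rho']+o(1),$$

where $4\le\mathbb E(s_z[1]^2)\le6$.

Given the background, $\xi_z(p)$ is a linear image of $U_z$ and is therefore log-concave. For $\|p-\pi\|\le C_1/n$, its mean is bounded, its covariance is $\mathbb E(s_z[1]^2)I/36+o(1)$, and its coefficients tend uniformly to zero.

Any sequence of such vectors with $n\to\infty$ has a subsequence converging to a nondegenerate Gaussian, by Lindeberg's theorem. By (F3), the densities converge uniformly along that subsequence. They are therefore uniformly bounded below on the given ball for large $n$. □

### A.5 Proof of Lemma 4

Write each payoff vector as $\rho=2\Phi(G_\rho)-\mathbf 1$ coordinatewise, where $G_\rho$ is a standard Gaussian vector and $\Phi$ is the normal distribution function. Put $u_\ell=(\omega_\ell-\mathbf 1)/\|\omega_\ell-\mathbf 1\|$. When $G_\rho$ moves to $G_\rho+su_\ell$, the velocity of $\rho$ is

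$$\dot\rho(s)=2\Phi'(G_\rho+su_\ell)\circ u_\ell.$$

It has norm at most one, and $\mathbb E\dot\rho(0)=c_4u_\ell$ for an absolute constant $c_4>0$.

Let $\mathcal E$ be the event that, for all $\rho,\ell,\ell'$,

$$|G_\rho\cdot u_\ell|\le\log n,\qquad|\omega_{\ell'}\cdot(\dot\rho(0)-c_4u_\ell)|\le\Lambda.$$

Gaussian tails and Hoeffding's inequality give $\Pr(\mathcal E)=1-o(1)$. For $|s|\le2\log n$, we also have

$$|\omega_{\ell'}\cdot(\dot\rho(s)-\dot\rho(0))|\le C|s|\sum_j\omega_{\ell'}[j]\,u_\ell[j]^2\le\Lambda.$$

Suppose $y$ is reached from $\pi$ by a history ending in $\ell'$. On $\mathcal E$, parts (a) and (d) of Lemma 1 give

$$y\cdot\dot\rho(s)=\frac{c_4}{\sqrt n}\big(1[\ell=\ell']+O(1/m)+o(1)\big).\tag{10}$$

Now take $\rho=\rho_b$, and let $\ell$ be the last letter of $h$. The immediate term of $Q_t^b(\tau_h(\pi))-Q_t^{b'}(\tau_h(\pi))$ increases at rate $(c_4+O(1/m)+o(1))/\sqrt n$.

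Under any continuation policy, each later letter equals $\ell$ with probability at most $2/m$. By (10) and discounting, the value of that continuation changes at rate at most $(O(1/m)+o(1))/\sqrt n$. The same bound holds for the maximum over continuations.

For large $m_0$, the difference therefore increases at rate at least $c/\sqrt n$ between any two points of $\mathcal E$ on a line in direction $u_\ell$. On each such line, the event in the lemma has diameter at most $C\delta\sqrt n$. Integrating the Gaussian density over these lines completes the proof. □

### A.6 Tame matrices

The Frobenius bounds follow from (F1). The diagonal entries of each $\Omega_z$ or $\Theta$ are independent, and their absolute values have bounded moments of order $-1/4$. Thus $\mathbb E|\det|^{-1/4}\le C^n$. Markov's inequality gives $|\det|\ge c^n$ except with exponentially small probability.

Let $l_i$ be the distance from row $i$ of $L$ to the span of the preceding rows. Given those rows, $l_i^2$ is a quadratic polynomial with mean at least $n-i+1$. By (F1), the conditional expectation of $(l_i/\sqrt{n-i+1})^{-1/4}$ is at most $C$. The same Markov argument gives $|\det L|=\prod_il_i\ge c^n\sqrt{n!}$ whp. All row sums are whp at most $2n$, so $|\det(\sqrt nT)|\ge c^n$. □
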